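# On the classes of semidefinite optimization problems whose central path converges to the analytic center

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without strict complementarity, the central path in semidefinite optimization may miss the analytic center of the optimal set. Halická, de Klerk, and Roos discovered this and asked for which subclasses of problems it cannot happen. We give necessary and sufficient conditions for three ways of specifying a subclass, always assuming strict feasibility and a nonempty bounded optimal set.

A linear matrix inequality guarantees convergence to the analytic center for all objectives and all added linear inequalities if and only if it is *cylindrical*. This condition expresses that its curvature is constant along faces. Cylindrical inequalities are closed under intersection and properly contain the convex quadratic ones. A truncated second order cone is not the projection of any compact set that they define. If a subclass is specified by a cone, or by a feasible set and an objective, then the guarantee holds only when each of its problems has a unique or a strictly complementary solution. We characterize the cones with this property by their tangent directions.

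**Key words.** semidefinite optimization, central path, analytic center, strict complementarity, spectrahedron, second order cone

**AMS subject classifications.** 90C22, 90C51, 52A20

## 1. Introduction

When a problem has many optimal solutions, the limit of its central path tells us which one is selected. In linear optimization the limit is the analytic center of the optimal set. The same was asserted for semidefinite optimization (SDO) in [5], and it is true under strict complementarity [9]. Halická, de Klerk, and Roos [6] showed that it fails in general, even over second order cones. They closed by asking for which subclasses of SDO it remains true.

Later work describes the limit of an individual path. It solves an auxiliary convex problem [15], and it is the analytic center of a certain subset of the optimal set [7]. More is known when the degenerate blocks are of order $\sqrt\mu$ [3]. Rates of convergence and ramification are studied in [1, 10], and a normal form for the failure of strict complementarity is given in [13].

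For the question of [6], the answers known to us are sufficient conditions. The main one is the theorem in [7] that convex quadratically constrained problems, written as SDO problems, have the desired property. Convex programs with analytic data are treated in [11].

We prove characterizations. A subclass may be specified in three ways.

- *By its constraints.* Among the classes in which one may change the objective and append linear inequalities, there is a largest one with the desired property, and we determine it (section 2). Section 3 identifies its members in several standard families.
- *By its geometry.* The property holds for all descriptions of a given feasible set exactly when the solution is unique or strictly complementary. We also find an obstruction that cannot be removed by introducing bounded auxiliary variables (section 4).
- *By its cone.* We characterize the spectrahedral cones over which every problem has the property. The answer does not depend on the matrices used to represent the cone (section 5).

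The idea of classifying constraint systems by their behavior under all objectives is taken from Pataki [12]. There it is applied to duality, and tangent directions that are not feasible also play the decisive role.

### 1.1. The central path of a linear matrix inequality

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\operatorname{tr}(XY)$. A linear matrix inequality (LMI) is a constraint
$$L(y):=A_0+A(y)\succeq0,\qquad A(y):=\sum_{i=1}^m y_iA_i,\qquad A_i\in S^n .$$
*All LMIs in this paper are assumed to be strictly feasible.* We denote the feasible set by $\mathcal S$. The intersection of two LMIs in the same variables is their block diagonal sum $L\oplus L'$, and a linear inequality is a block of size one.

The problem $(L,c)$ is to minimize $c^\top y$ over $\mathcal S$. We call it *admissible* if its optimal set $F$ is nonempty and bounded. Equivalently, $A_1,\dots,A_m$ are linearly independent and the dual problem is strictly feasible. These are the assumptions of [6], and either member of a primal-dual pair can be written in this form.

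For $\mu>0$, the central solution $y(\mu)$ minimizes $c^\top y-\mu\log\det L(y)$. It is characterized by
$$c^\top h=\mu\,L(y(\mu))^{-1}\bullet A(h)\qquad(h\in\mathbb R^m).\tag{1}$$

### 1.2. The analytic center and the limit point

The kernel $Z$ of $L(x)$ is the same at all points $x$ of the relative interior $\operatorname{ri}F$. Put $B=Z^\perp$, and write $M^B,M^{BZ},M^Z$ for the corresponding blocks of a matrix $M$. On $F$, only the block $L^B$ is nonzero. The *analytic center* is the maximizer of $\log\det L^B$ on $\operatorname{ri}F$.

*Strict complementarity* means that some $X\succeq0$ with range $Z$ satisfies $A_i\bullet X=c_i$ for all $i$. This is a geometric property. By strict feasibility, the tangent cone of $\mathcal S$ at a point of $\operatorname{ri}F$ is
$$\mathcal T=\{h:A(h)^Z\succeq0\},$$
and its dual cone consists of the vectors $(A_i\bullet X)_i$ with $X\succeq0$ and range contained in $Z$. Linear maps preserve relative interiors [14, Theorem 6.6]. Hence strict complementarity is equivalent to $c\in\operatorname{ri}\mathcal T^*$, that is, to
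$$c^\top h>0\quad\text{whenever } h\in\mathcal T\text{ and }-h\notin\mathcal T.\tag{2}$$

LEMMA 1.1 (see [5, 6, 8, 9]). *The central path of an admissible problem converges as $\mu\downarrow0$ to a point of $\operatorname{ri}F$. Under strict complementarity this point is the analytic center.*

We call an admissible problem *centered* if the limit is the analytic center.

A small example shows what can go wrong. Minimize $t$ subject to
$$\begin{bmatrix}a&u\\u&t\end{bmatrix}\succeq0,\qquad u\ge0,\qquad a\le1.\tag{3}$$
The optimal set is $\{u=t=0,\ 0\le a\le1\}$, with analytic center $a=\frac12$. Maximizing the determinant over $u$ gives $u^2=at/3$ and leaves the factor $a^{3/2}(1-a)$. Thus $a(\mu)=\frac35$ for every $\mu$. The cause is that the parabolic cross sections of the feasible set widen as we move along the optimal set.

We need two more facts about the path.

LEMMA 1.2. *Let $c^*$ be the optimal value. Then $c^\top y(\mu)\le c^*+n\mu$. If $y\in\mathcal S$ and $c^\top y\le c^*+\kappa\mu$, then $L(y)\preceq(n+\kappa)L(y(\mu))$.*

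*Proof.* By (1),
$$L(y(\mu))^{-1}\bullet L(y)=n+c^\top(y-y(\mu))/\mu .\tag{4}$$
The left side is nonnegative for optimal $y$, which gives the first claim. For feasible $y$ it bounds the largest eigenvalue of $L(y(\mu))^{-1}L(y)$, which gives the second. $\square$

LEMMA 1.3. *Let $(L,c)$ be admissible, with limit point $x^*$. After an orthonormal change of basis, there are rational numbers $d_1,\dots,d_n\in[0,1]$ such that, with $D_\mu=\operatorname{diag}(\mu^{-d_i/2})$, the limit*
$$M=\lim_{\mu\downarrow0}D_\mu L(y(\mu))D_\mu$$
*exists and is positive definite. The basis vectors with $d_i=0$ span $B$, the others span $Z$, and $M^B=L^B(x^*)$. If $M^{BZ}=0$, then strict complementarity holds.*

The proof is in the appendix. Scaled paths of this kind are studied for a special class in [3], and the last assertion is close to the criterion for strict complementarity in [7].

## 2. Subclasses defined by constraints

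For a nonzero $\xi\in\mathbb R^n$, define
$$t_\xi(y)=\xi^\top L(y)\xi,\qquad F_\xi=\{y\in\mathcal S:t_\xi(y)=0\}.$$
The affine function $t_\xi$ is nonnegative on $\mathcal S$, and there
$$\|L(y)\xi\|^2\le\|L(y)\|\,t_\xi(y).\tag{5}$$
In particular, $L(y)\xi=0$ on the face $F_\xi$.

DEFINITION 2.1. *A vector $w$ is* parabolic *for $\xi$ if there is a bounded sequence $y_k\in\mathcal S$ with*
$$0<t_\xi(y_k)\to0,\qquad \frac{L(y_k)\xi}{\sqrt{t_\xi(y_k)}}\to w.$$
*The LMI is* cylindrical *if, for every $\xi$, each parabolic vector belongs to the linear subspace*
$$U_\xi=\{w:\text{ there is a vector }u\text{ with }L(x)u=w\text{ for all }x\in F_\xi\}.$$

If $y_k\to x$, then $w$ lies in the range of $L(x)$. Indeed, for $\eta\in\ker L(x)$ the Cauchy–Schwarz inequality gives $|\eta^\top L(y_k)\xi|^2\le t_\eta(y_k)t_\xi(y_k)$, and $t_\eta(y_k)\to0$. The content of the definition is therefore that one preimage $u$ works on the whole face.

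To explain the name, suppose that $L$ has corank one on $\operatorname{ri}F_\xi$. The boundary of $\mathcal S$ is smooth there. Its second fundamental form at $x$, in a tangent direction $h$, is a fixed multiple of $w^\top L(x)^+w$, where $w=A(h)\xi$ and $L(x)^+$ is the pseudoinverse. The definition then requires this form to be independent of $x$, as it is along a ruling of a cylinder.

THEOREM 2.2. *For an LMI $L$ the following are equivalent.*

(a) *Every admissible problem obtained by appending finitely many linear inequalities to $L$ and choosing an objective is centered.*

(b) *$L$ is cylindrical.*

*If these conditions fail, then there is a sequence of admissible problems, built from copies of $L$ and linear inequalities, with a common optimal set and a common analytic center, whose limit points approach the relative boundary of that optimal set.*

The proof uses two lemmas.

LEMMA 2.3. *Linear inequalities are cylindrical. Cylindricity is preserved by constant congruences, by affine substitutions of the variables, and by intersections, provided that the result is strictly feasible.*

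*Proof.* For a block of size one, the only possible parabolic vector is zero. The claim about congruences is immediate. An affine substitution creates no new parabolic vectors and maps the new face $F_\xi$ into the old one.

Now let $L=L_1\oplus L_2$ and $\xi=(\xi_1,\xi_2)$, so that $t_\xi=t_{\xi_1}+t_{\xi_2}$. By passing to a subsequence and using (5), we see that the $j$th component of a parabolic vector is either zero or a multiple of a parabolic vector of $L_j$ for $\xi_j$. Since $F_\xi\subseteq F_{\xi_j}$, the preimages for the two components combine to give the required $u$. $\square$

The second lemma compares two central paths. For positive definite matrices $P,P'$, put
$$J(P,P')=(P^{-1}-P'^{-1})\bullet(P'-P)=\sum_i(\lambda_i+\lambda_i^{-1}-2)\ge0,$$
where the $\lambda_i$ are the eigenvalues of $P^{-1}P'$. Given the decomposition $B\oplus Z$, write
$$N=(L^B)^{-1}L^{BZ},\qquad \Sigma=L^Z-L^{ZB}N.$$
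Then $L=R^\top\operatorname{diag}(L^B,\Sigma)R$ with $R=\left[\begin{smallmatrix}I&N\\0&I\end{smallmatrix}\right]$. Let subscripts $0$ and $1$ denote evaluation at two strictly feasible points, and let $\Delta=N_1-N_0$. Multiplying out gives
$$J(L_0,L_1)=J(L_0^B,L_1^B)+J(\Sigma_0,\Sigma_1)+\operatorname{tr}(\Sigma_0^{-1}\Delta^\top L_1^B\Delta)+\operatorname{tr}(\Sigma_1^{-1}\Delta^\top L_0^B\Delta).\tag{6}$$
This is the chain rule for the symmetrized relative entropy of Gaussian distributions. All four terms are nonnegative.

LEMMA 2.4. *Let $(L,c)$ be admissible, and let $\beta$ be an affine function that is positive somewhere on its optimal set $F$. Suppose that $(L,c)$ and $(L\oplus\beta,c)$ are both centered, with central paths $y_0(\mu)$ and $y_1(\mu)$. Then, for every $\xi\in Z$, as $\mu\downarrow0$,*
$$\|(N(y_1)-N(y_0))\xi\|^2=o(t_\xi(y_0)),\qquad \xi^\top(\Sigma(y_1)-\Sigma(y_0))\xi=o(t_\xi(y_0)).\tag{7}$$
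*Moreover, every point of $\operatorname{ri}F$ is the analytic center for $(L\oplus\beta,c)$ for a suitable such $\beta$.*

*Proof.* The second problem is admissible, with optimal set $F\cap\{\beta\ge0\}$. Its analytic center $x_1$ maximizes $\log\det L^B+\log\beta$ on $\operatorname{ri}F\cap\{\beta>0\}$. A prescribed point $x_1\in\operatorname{ri}F$ is obtained by taking
$$\beta(y)=1-L^B(x_1)^{-1}\bullet(L^B(y)-L^B(x_1)).$$

Let $x_0$ be the analytic center for $(L,c)$. Subtracting the equations (1) for the two paths, with $h=y_1-y_0$, we get
$$J(L(y_0),L(y_1))=\frac{\beta(y_1)-\beta(y_0)}{\beta(y_1)}.$$
Subtracting the optimality conditions for the two analytic centers, in the direction $x_1-x_0$, we get
$$J(L^B(x_0),L^B(x_1))=\frac{\beta(x_1)-\beta(x_0)}{\beta(x_1)}.$$
By hypothesis, $y_j(\mu)\to x_j$ for $j=0,1$. So the left side of (6) and the first term on its right have the same finite limit, and the other three terms tend to zero.

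It follows that $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\to I$. Since $L^B(y_1)$ has a positive definite limit, it also follows that $\|\Delta\Sigma_0^{-1/2}\|\to0$. Together with $\xi^\top\Sigma_0\xi\le t_\xi(y_0)$, these relations give (7). $\square$

*Proof of Theorem 2.2.* (b) ⇒ (a). By Lemma 2.3 it suffices to show that an admissible problem $(L,c)$ with cylindrical $L$ is centered. Use the basis and the matrix $M$ of Lemma 1.3. Let $v$ be a difference of two points of $F$, and let $V=A(v)$. Only the block $V^B$ is nonzero, so $D_\mu VD_\mu=V$.

Let $e_i$ be a basis vector in $Z$. Then $L(y(\mu))e_i/\sqrt{t_{e_i}(y(\mu))}$ converges to a positive multiple of the vector $M^{BZ}e_i\in B$. Since $F\subseteq F_{e_i}$, cylindricity provides $u_i\in B$ with $L^B(x)u_i=M^{BZ}e_i$ for all $x\in F$. Taking $x=x^*$ identifies $u_i$ as a column of $\bar N=(M^B)^{-1}M^{BZ}$. Taking differences gives
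$$V^B\bar N=0.\tag{8}$$

Since $c^\top v=0$, equation (1) yields $M^{-1}\bullet V=0$ in the limit. The $B$ block of $M^{-1}$ is $(M^B)^{-1}+\bar N\bar\Sigma^{-1}\bar N^\top$, where $\bar\Sigma=M^Z-M^{ZB}\bar N$. By (8) we conclude that $L^B(x^*)^{-1}\bullet V^B=0$ for all $v$. Hence $x^*$ is the analytic center.

(a) ⇒ (b). Let $w\ne0$ be parabolic for $\xi$, with sequence $y_k$, and put $\mu_k=t_\xi(y_k)$. Fix $\epsilon>0$. Choose a basis $a_1,\dots,a_n$ of $\mathbb R^n$ such that $a_i^\top w>0$ for all $i$, and such that every nonzero vector in the cone $\{w':a_i^\top w'\ge0\ \forall i\}$ makes an angle less than $\epsilon$ with $w$. Append to $L$ the inequalities
$$\ell_i(y):=a_i^\top L(y)\xi\ge0\qquad(i=1,\dots,n),$$
together with those of a box whose interior contains the closure of $\{y_k\}$. Call the result $\hat L$, and minimize $t_\xi$.

For large $k$, the point $y_k$ satisfies the new inequalities strictly. Moving it slightly into the interior of $\mathcal S$ shows that $\hat L$ is strictly feasible. All $\ell_i$ vanish on $F_\xi$, so the optimal set $\hat F$ is the intersection of $F_\xi$ with the box. The interior of the box meets $F_\xi$, so $\hat F$ and $F_\xi$ have the same affine hull. Below, $B$ and $Z$ denote the range and kernel of $L$ on $\operatorname{ri}F_\xi$.

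Let $y_0(\mu)\to x_0$ be the central path of this problem. Lemma 1.2 gives a constant $\gamma>0$ such that, for large $k$,
$$t_\xi(y_0(\mu_k))=O(\mu_k),\qquad \ell_i(y_0(\mu_k))\ge\gamma\,\ell_i(y_k).$$
By (5) we may pass to a subsequence along which
$$L(y_0(\mu_k))\xi/\sqrt{\mu_k}\to w_0.$$
Then $a_i^\top w_0\ge\gamma a_i^\top w>0$. So $w_0$ is nonzero and makes an angle less than $\epsilon$ with $w$. By the Cauchy–Schwarz argument following Definition 2.1, $w_0\in B$.

Take any $x_1\in\operatorname{ri}\hat F$. Append one more inequality, as in Lemma 2.4, to make $x_1$ the analytic center, and let $y_1(\mu)$ be the new path. By (a), both problems are centered, so (7) holds for $\hat L$. We apply it twice.

First, each block $\ell_i$ vanishes on $\hat F$ and is its own Schur complement. The second relation in (7) gives $\ell_i(y_1)/\ell_i(y_0)\to1$. Since the $a_i$ form a basis,
$$L(y_1(\mu_k))\xi/\sqrt{\mu_k}\to w_0$$
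as well.

Second, apply the first relation in (7) to $\xi$, divide by $\mu_k$, and pass to the limit. We obtain
$$L^B(x_1)^{-1}w_0=L^B(x_0)^{-1}w_0=:u.$$
The vector $u$ does not depend on $x_1$. Thus $L(x)u=w_0$ on $\operatorname{ri}\hat F$, and hence on its affine hull. This proves $w_0\in U_\xi$. As $\epsilon$ was arbitrary and $U_\xi$ is a linear subspace, $w\in U_\xi$.

*The last assertion.* We use repeated constraints, as is done for linear optimization in [4]. Let $(\hat L,c)$ be a problem violating (a), with optimal set $F$, analytic center $x^a$, and path $y(\mu)\to x^*\ne x^a$. Choose an affine function $s$ with $s(x^a)=0$ and $s(x^*)=2$. The $k$th problem consists of $k$ copies of $\hat L$ and the inequalities $1\pm s\ge0$. Its optimal set is $F\cap\{|s|\le1\}$, and its analytic center is $x^a$.

Let $z_k(\mu)\to x_k$ be its central path, and put $s_k=s(x_k)$. Comparing (1) for $z=z_k(\mu)$ and $y=y(k\mu)$ gives
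$$J(\hat L(z),\hat L(y))=\frac{2s(z)\,(s(y)-s(z))}{k\,(1-s(z)^2)}.$$
By (6), in the limit,
$$J(\hat L^B(x_k),\hat L^B(x^*))\le\frac{2s_k(2-s_k)}{k(1-s_k^2)}.$$
The left side is bounded away from zero, because $F$ is compact, $\hat L^B$ is injective on $F$, and $|s_k|<1$ keeps $x_k$ away from $x^*$. Therefore $s_k\to1$. $\square$

Theorem 2.2 and Lemma 2.3 give the promised largest class.

COROLLARY 2.5. *Let $\mathcal C$ be a class of LMIs that is closed under appending linear inequalities which preserve strict feasibility. All admissible problems with a constraint in $\mathcal C$ are centered if and only if every member of $\mathcal C$ is cylindrical. In that case the same holds for all admissible problems assembled from members of $\mathcal C$ by affine substitution and intersection.* $\square$

## 3. Examples

We first list LMIs that may be combined freely.

PROPOSITION 3.1. *An LMI is cylindrical in each of the following cases:*

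(i) *$L$ is constant on every line segment in the boundary of $\mathcal S$;*

(ii) *$\mathcal S$ is a polyhedron;*

(iii) *$m\le2$.*

*Proof.* In case (i), $L$ is constant on $F_\xi$, and the remark after Definition 2.1 applies. In case (ii), Hoffman's bound gives $\operatorname{dist}(y,F_\xi)=O(t_\xi(y))$ on $\mathcal S$. Hence $L(y)\xi=O(t_\xi(y))$, and every parabolic vector is zero. In case (iii), a nonempty $F_\xi$ is either a point, which is handled as in (i), or spans the line $t_\xi=0$. In the latter case $L(y)\xi$ is $t_\xi(y)$ times a constant vector. $\square$

Case (i) covers every strictly convex spectrahedron, whatever its description. It also covers
$$\begin{bmatrix}I&Py+q\\(Py+q)^\top&\ell(y)\end{bmatrix}\succeq0\qquad(\ell\text{ affine}).\tag{9}$$
Indeed, if $\ell(y)-\|Py+q\|^2$ vanishes on a segment, then both $Py$ and $\ell$ are constant there. We thus recover the theorem of [7] on convex quadratic constraints.

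The list is not exhaustive. Consider
$$\begin{bmatrix}a&u&0\\u&1&u\\0&u&b\end{bmatrix}\succeq0.$$
Solving $L(y)\xi=0$ shows that $F_\xi$ has positive dimension only when $\xi$ is a multiple of $e_1$ or $e_3$. The parabolic vectors are then multiples of $e_2$, and $L(x)e_2=e_2$ on both faces. This LMI is therefore cylindrical, although it satisfies none of (i)–(iii).

Among sparsity patterns, on the other hand, nothing beyond (9) is possible. Let $G$ be a graph on $\{1,\dots,n\}$, and let $D$ be a set of vertices. Let $L_{G,D}$ have ones in the diagonal positions in $D$, independent variables in the other diagonal positions and in the positions of the edges, and zeros elsewhere.

PROPOSITION 3.2. *$L_{G,D}$ is cylindrical if and only if each component of $G$ is a star in which every vertex other than the center belongs to $D$.*

*Proof.* Such stars give linear inequalities or blocks of the form (9). This proves sufficiency. For necessity we use two families of feasible matrices, each agreeing with $I$ except in the stated entries, and let $\delta\downarrow0$.

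Suppose that $i\notin D$ has a neighbor $j$. Take $\xi=e_i$, $L_{ii}=\delta^2$, and $L_{ij}=\delta$. Then $e_j$ is parabolic. Evaluating $L(x)u=e_j$ at $\delta=0$ gives $u\in e_j+\mathbb R\xi$. So column $j$ must be constant on $F_\xi$. This forces $j\in D$, and $j$ can have no neighbor other than $i$. The component of $i$ therefore has the required form.

A component contained in $D$ that is not a star contains a triangle $i,j,k$ or a path $i,j,k,l$. Take $\xi=e_i-e_j$, $L_{ij}=1-\delta^2$, and $L_{jk}=\delta$. Then $-e_k/\sqrt2$ is parabolic, and as before column $k$ must be constant on $F_\xi$. But on that face we can vary $L_{ik}=L_{jk}$ in the triangle, or $L_{kl}$ in the path. $\square$

## 4. Subclasses defined by geometry

Both the central path and the analytic center depend on the LMI that describes $\mathcal S$. We now show that the known sufficient conditions are the only ones that depend on $\mathcal S$ and $c$ alone.

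THEOREM 4.1. *Let $(L,c)$ be admissible, with feasible set $\mathcal S$. The problem $(L',c)$ is centered for every LMI $L'$ with feasible set $\mathcal S$ if and only if the optimal solution is unique or strict complementarity holds.*

*Proof.* Sufficiency follows from Lemma 1.1 and the geometric form (2) of strict complementarity.

For necessity, assume that $F$ is not a point. Choose $\eta$ so that $\beta(y)=1+\eta^\top L(y)\eta$ is not constant on $F$. Let $P$ be the orthogonal projector onto $B$. The LMIs
$$\hat L=L\oplus(L+\beta P)\qquad\text{and}\qquad\hat L\oplus\beta$$
both have feasible set $\mathcal S$, so both problems are centered. Denote their paths by $y_0\to x_0$ and $y_1\to x_1$. Adding $\log\beta$ to a strictly concave function strictly increases the value of $\beta$ at the maximizer. Hence $\beta(x_1)>\beta(x_0)$.

Fix a nonzero $\xi\in Z$. For $j=0,1$, put
$$h_j=\frac{L^{BZ}(y_j)\xi}{\sqrt{t_\xi(y_0)}},\qquad p_j=L^B(y_j)^{-1}h_j,\qquad q_j=(L^B(y_j)+\beta(y_j)I)^{-1}h_j .$$
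By (5), the vectors $h_0,p_0,q_0$ are bounded. Lemma 2.4, applied to the two blocks of $\hat L$, gives $p_1-p_0\to0$ and $q_1-q_0\to0$.

At $y_j$, the Schur complements of the two blocks, evaluated on $\xi$, differ by $t_\xi(y_0)\,\beta(y_j)\,p_j^\top q_j$. The second relation in (7) therefore gives
$$\beta(y_1)\,p_1^\top q_1-\beta(y_0)\,p_0^\top q_0\to0.$$
Since $\beta(x_1)\ne\beta(x_0)$, it follows that $p_0^\top q_0\to0$. The matrix $(L^B)^{-1}(L^B+\beta I)^{-1}$ has a positive definite limit along $y_0$, so $h_0\to0$.

The two blocks of $\hat L$ have the same $BZ$ and $Z$ parts. Hence every kernel vector $\hat\xi$ of $\hat L$ on $\operatorname{ri}F$ satisfies
$$\|\hat L^{BZ}(y_0)\hat\xi\|^2=o\big(\hat\xi^\top\hat L(y_0)\hat\xi\big).$$
In Lemma 1.3 for $(\hat L,c)$ this means $M^{BZ}=0$. So strict complementarity holds for $(\hat L,c)$, and by (2) also for $(L,c)$. $\square$

One may instead look for a single good description, possibly with auxiliary variables. The next theorem gives an obstruction to this.

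THEOREM 4.2. *Let $\mathcal Q$ be an affine image of the feasible set of a cylindrical LMI, and assume that this feasible set is compact. Let $t,\ell$ be affine functions with $\ell^2\le t$ on $\mathcal Q$. Assume that $E=\{x\in\mathcal Q:t(x)=0\}$ is neither empty nor all of $\mathcal Q$. Then*
$$\rho(x)=\limsup_{\substack{x'\to x\\ x'\in\mathcal Q\setminus E}}\frac{\ell(x')}{\sqrt{t(x')}}$$
*is constant on $\operatorname{ri}E$.*

*Proof.* Write $\mathcal Q=\pi(\mathcal S)$, and regard $t$ and $\ell$ as functions on $\mathcal S$. Let $y(\mu)$ be the central path for minimizing $t$. The optimal set is $F=\mathcal S\cap\pi^{-1}(E)$, and $\pi(\operatorname{ri}F)=\operatorname{ri}E$.

Let $x,x'\in\operatorname{ri}E$. Choose $y_k\in\mathcal S$ with $\pi(y_k)\to x$, $\mu_k:=t(y_k)>0$, and $\ell(y_k)/\sqrt{\mu_k}\to\rho(x)$. For $0<\epsilon<1$, put
$$z_k=(1-\epsilon)y_k+\epsilon y(\mu_k).$$
By Lemma 1.2,
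$$\epsilon L(y(\mu_k))\preceq L(z_k)\preceq(n+1)L(y(\mu_k)).$$
Use the scaling of Lemma 1.3. Along a subsequence, $z_k\to z\in\operatorname{ri}F$ and $D_{\mu_k}L(z_k)D_{\mu_k}\to M'\succ0$.

Choose $z'\in\operatorname{ri}F$ with $\pi(z')=x'$, and put $v=z'-z$ and $V=A(v)$. The columns of $M'^{BZ}$ are multiples of parabolic vectors. The argument for (8) therefore gives $V^B(M'^B)^{-1}M'^{BZ}=0$. Consequently $M'+V$ has the same Schur complement as $M'$. Its $B$ block is $L^B(z')\succ0$, so $M'+V\succ0$.

It follows that $z_k+v\in\mathcal S$ for large $k$. These points tend to $z'$. Both $t$ and $\ell$ vanish on $F$, so adding $v$ does not change them. Finally,
$$t(z_k)=(1+O(\epsilon))\mu_k,\qquad \ell(z_k)=\ell(y_k)+O(\epsilon)\sqrt{\mu_k}.$$
Hence $\rho(x')\ge\rho(x)-O(\epsilon)$. Let $\epsilon\downarrow0$ and exchange $x$ and $x'$. $\square$

COROLLARY 4.3. *Let $\mathcal Q$ be the truncated second order cone*
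$$\{(a,u,t):at\ge u^2,\ a\ge0,\ t\ge0,\ a+t\le1\},$$
*or the set of correlation matrices of some order $n\ge3$. For every representation of $\mathcal Q$ as an affine image of a compact spectrahedron, some choice of an objective and of additional linear inequalities, in the lifted variables, gives an admissible problem that is not centered.*

*Proof.* For the cone, take $\ell=u$. Then $\rho=\sqrt a$. For correlation matrices, take $t=1-X_{12}$ and $\ell=(X_{13}-X_{23})/\sqrt2$. Writing $X$ as a Gram matrix of unit vectors gives $\ell^2\le t$ and $\rho=\sqrt{1-X_{13}^2}$. In both cases $\rho$ is not constant, so Theorems 4.2 and 2.2 apply. $\square$

## 5. Subclasses defined by a cone

Let $W\subseteq S^n$ be a linear subspace containing a positive definite matrix, and let $\mathcal K$ be its cone of positive semidefinite elements. A *problem over $\mathcal K$* is an admissible problem whose matrices $A_0,\dots,A_m$ lie in $W$. No extra inequalities are allowed now.

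A direction $H$ at $X\in\mathcal K$ is *feasible* if $X+\epsilon H\in\mathcal K$ for some $\epsilon>0$. We call it *one-sided* if $H$ belongs to the tangent cone at $X$ and $-H$ does not. With $Z=\ker X$, one-sidedness means that $H^Z\succeq0$ and $H^Z\ne0$.

THEOREM 5.1. *The following are equivalent.*

(a) *Every problem over $\mathcal K$ is centered.*

(b) *Every problem over $\mathcal K$ has a unique optimal solution or satisfies strict complementarity.*

(c) *At every point of $\mathcal K$ whose minimal face has dimension at least two, every one-sided direction is feasible.*

*In particular, (a) depends only on the linear isomorphism class of $\mathcal K$.*

*Proof.* Lemma 1.1 gives (b) ⇒ (a).

(c) ⇒ (b). Suppose that $F$ is not a point, and let $X=L(x)$ with $x\in\operatorname{ri}F$. The set $L(F)$ cannot lie on a line through the origin, since a whole ray would then be optimal. So the minimal face of $X$ has dimension at least two.

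If (2) fails, there is $h$ with $c^\top h=0$ such that $A(h)$ is one-sided. By (c), $x+\epsilon h$ is optimal for small $\epsilon>0$. But its $Z$ block is nonzero, a contradiction.

(a) ⇒ (c). Suppose that $X$ and $H$ violate (c). Let $Z=\ker X$, $B=Z^\perp$, and $r=\dim B$. Choose a plane containing $X$ in the linear span of its minimal face. This plane meets $\mathcal K$ in a cone generated by two matrices $X_1,X_2$. Both are nonzero and singular on $B$, and
$$P(a,b)=aX_1^B+bX_2^B\succ0\qquad(a,b>0).$$
Split $Z=Z_1\oplus Z_0$ into the range and the kernel of $H^Z$, and put $k=\dim Z_1\ge1$. The block $G=H^{BZ_0}$ is nonzero, for otherwise a Schur complement would show that $H$ is feasible.

Choose $Y\succ0$ in $W$. For $\alpha,\beta>0$, consider
$$\min\{t:\ aX_1+bX_2+uH+tY\succeq0,\quad \alpha a+\beta b=1\}.$$
The $Z_0$ block forces $t\ge0$, and $t=0$ forces $uG=0$. So this is a problem over $\mathcal K$. Its optimal set is the segment $u=t=0$, $a,b\ge0$, and its analytic center maximizes $\log\det P$ on that segment.

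Replace $(u,t)$ by $(\sqrt\mu\,u,\mu t)$, and apply the congruence $\operatorname{diag}(I,\mu^{-1/4}I,\mu^{-1/2}I)$ on $B\oplus Z_1\oplus Z_0$. As $\mu\downarrow0$, the constraint matrix converges to
$$\begin{bmatrix}P(a,b)&0&uG\\0&uH^{Z_1}&0\\uG^\top&0&tY^{Z_0}\end{bmatrix}.$$
The rescaled central solution maximizes the log determinant minus $t$. For the limiting matrix this function is strictly concave, and it has a maximizer subject to $\alpha a+\beta b=1$, because $a,b$ are bounded and $u^2=O(t)$. The approximating functions are concave and converge uniformly near that maximizer, so their maximizers converge to it.

The limit of the central path therefore maximizes $\log\det P+\phi$ on the segment, where
$$\phi(a,b)=\max_{u,t}\big\{k\log u+\log\det(tY^{Z_0}-u^2Q)-t\big\},\qquad Q=G^\top P(a,b)^{-1}G .$$
The maximum is nondegenerate, so $\phi$ is smooth. Rescaling $u$ gives
$$\phi(\lambda a,\lambda b)=\phi(a,b)+\tfrac k2\log\lambda,\qquad \phi=-\tfrac k2\log\operatorname{tr}Q+O(1).\tag{10}$$
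The error term is uniform in $(a,b)$, because $Q/\operatorname{tr}Q$ ranges over positive semidefinite matrices of trace one.

Every $(a,b)$ in the open quadrant is the analytic center for the choice $(\alpha,\beta)=r^{-1}\nabla\log\det P(a,b)$. By (a), $\nabla\phi$ is therefore parallel to $\nabla\log\det P$ everywhere. The first relation in (10) determines the ratio, and so
$$\phi=\frac{k}{2r}\log\det P+\text{constant}.$$
By the second relation, $\operatorname{tr}Q$ lies between two positive multiples of $(\det P)^{-1/r}$.

Put $b=1$ and let $a\downarrow0$. Then $\det P$ has exact order $a^q$, where $q$ is the corank of $X_2^B$ and $0<q<r$. Thus $\operatorname{tr}Q$ has exact order $a^{-q/r}$. This is impossible for a rational function of $a$. $\square$

COROLLARY 5.2. (i) *Let $W$ consist of all symmetric matrices with a given off-diagonal sparsity graph on $n$ vertices. All problems over $\mathcal K$ are centered if and only if the graph has no edges or $n\le3$.*

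(ii) *Let $\mathcal K$ be a product of half-lines, second order cones of dimension at least three, and cones $S^k_+$, with the standard barrier. Give these factors ranks $1$, $2$, and $k$, respectively. All problems over $\mathcal K$ are centered if and only if $\mathcal K$ is polyhedral or its total rank is at most three.*

*Proof.* In (ii), a positive multiple of the barrier is the log determinant barrier of an LMI: represent the second order cones by Clifford matrices, and repeat blocks to equalize the multiplicities. So Theorem 5.1 applies to both parts.

Polyhedral cones satisfy (c). If the size or total rank is at most three, then the tangent cone is a half-space at each boundary point whose minimal face has dimension at least two. One-sided directions then point into the interior, and (c) holds.

In all remaining cases, $\mathcal K$ has a linear section through its interior that is isomorphic to $S^2_+\times\mathbb R_+^2$. To obtain it, keep one nondiagonal $2\times2$ block and one more diagonal coordinate, make the other diagonal coordinates equal, and set everything else to zero. For second order cones use the corresponding Jordan frame. Property (a) passes to such sections. In $S^2_+\times\mathbb R_+^2$, however, the direction
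$$\left(\begin{bmatrix}0&1\\1&0\end{bmatrix},0,1\right)\quad\text{at}\quad\left(\begin{bmatrix}1&0\\0&0\end{bmatrix},1,0\right)$$
is one-sided and not feasible. $\square$

## 6. Conclusions and future work

For strictly feasible problems with a nonempty bounded optimal set, we have answered the second question of [6] in three forms.

- For classes of constraints that admit extra linear inequalities, the guarantee holds exactly for cylindrical LMIs. Any other LMI, if it may be repeated, allows the limit to come arbitrarily close to the relative boundary of a fixed optimal set while the analytic center stays fixed.
- For classes given by a feasible set and an objective, uniqueness or strict complementarity is necessary as well as sufficient.
- For classes given by a cone, the same alternative is necessary, and it is equivalent to a condition on tangent directions.

Two questions remain open here.

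- Theorem 4.2 gives only a necessary condition. Which compact spectrahedral shadows are projections of compact sets defined by cylindrical LMIs?
- What is the complexity of deciding whether an LMI with rational data is cylindrical?

## Appendix. The scaled limit of the central path

The path is semialgebraic, since it is defined by (1). We use the following standard fact (see, e.g., [2]): a semialgebraic function on $(0,1]$ has a convergent Puiseux expansion near zero, which may be differentiated term by term. In particular, a bounded one has a limit. This is the same input from algebraic geometry that gives convergence of the path in [6].

*Proof of Lemma 1.3.* Write $L_\mu=L(y(\mu))$. For each $\xi\ne0$, the positive function $\xi^\top L_\mu\xi$ has exact order $\mu^{d(\xi)}$ for a rational $d(\xi)\ge0$. Apply Lemma 1.2 to $x^*+\mu(\bar y-x^*)$, where $\bar y$ is strictly feasible. This gives $L_\mu\succeq\gamma\mu I$ for some $\gamma>0$, so $d(\xi)\le1$. Also, $d(\xi)>0$ exactly when $\xi\in Z$.

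By the triangle inequality, the sets $\{\xi:d(\xi)\ge d\}\cup\{0\}$ are nested subspaces. Choose an orthonormal basis $e_1,\dots,e_n$ such that each of them is spanned by basis vectors, and put $d_i=d(e_i)$. Every nonzero combination of basis vectors with the same exponent $d$ then has exponent exactly $d$.

The diagonal entries of $D_\mu L_\mu D_\mu$ are bounded, hence so are all its entries. They are semialgebraic, so they converge to a matrix $M\succeq0$, and $M^B=L^B(x^*)$.

For $0<\tau\le1$, Lemma 1.2 gives $L_{\tau\mu}\preceq2nL_\mu$. Scaling by $D_\mu$ and passing to the limit, we obtain
$$D_\tau^{-1}MD_\tau^{-1}\preceq2nM .$$
So if $M\xi=0$, then $MD_\tau^{-1}\xi=0$ for all $\tau$. Distinct powers of $\tau$ are linearly independent. Hence the component $\xi'$ of $\xi$ belonging to any one exponent $d$ satisfies $M\xi'=0$. This says that $\xi'^\top L_\mu\xi'=o(\mu^d)$, and so $\xi'=0$. We have shown that $M\succ0$.

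It remains to prove the last assertion. The function $g(\mu)=c^\top y(\mu)-c^*$ is semialgebraic and $O(\mu)$, so $g(\mu)/\mu$ and $g'(\mu)$ have a common limit. By (1),
$$g'(\mu)=\mu\frac{d}{d\mu}\log\det L_\mu .$$
Since $\det L_\mu$ has exact order $\mu^{\sum_id_i}$, the common limit is $\sum_id_i$. Equation (4) with $y=x^*$ now gives
$$M^{-1}\bullet L(x^*)=n-\sum_id_i .$$
If $M^{BZ}=0$, the left side equals $\dim B$. Then $\sum_id_i=\dim Z$, and so $d_i=1$ for every basis vector in $Z$. Consequently
$$\mu L_\mu^{-1}=\mu D_\mu(D_\mu L_\mu D_\mu)^{-1}D_\mu\ \longrightarrow\ X:=\operatorname{diag}\big(0,(M^Z)^{-1}\big).$$
This matrix is positive semidefinite with range $Z$, and $A_i\bullet X=c_i$ by (1). Thus strict complementarity holds. $\square$
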